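# A Kurtosis Criterion for Local Convergence of the Doubled EM Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

SUMMARY

Doubling each step is a familiar way of accelerating the EM and EM gradient algorithms, yet the standard local theory covers only step multipliers below 2. The present paper examines the multiplier 2 at a non-degenerate interior maximum of a smooth missing data model. Linearization is inconclusive exactly when some parameter directions carry no missing information, as happens for the Dirichlet distribution, normal mixtures and emission tomography. We show that the doubled EM gradient algorithm then converges locally if the fourth derivative of the $Q$-function is negative in every such direction, and is unstable if this derivative is positive in one of them. For linear exponential families this is a condition on the sign of a kurtosis. In the stable case, the log-likelihood error after $n$ iterations is asymptotic to a positive multiple of $1/n$ from almost every nearby start. The doubled EM algorithm behaves differently. In a linear exponential family with such directions, it approaches a cycle of period 2 from almost every nearby start. Local linear convergence is restored for both algorithms by leaving about $\log_2 n$ of the first $n$ steps undoubled.

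*Keywords*: CONVERGENCE; DIRICHLET DISTRIBUTION; EM ALGORITHM; MISSING INFORMATION; OVER-RELAXATION; PERIOD DOUBLING

## 1. INTRODUCTION

The EM gradient algorithm of Lange (1995) replaces the M-step of the EM algorithm (Dempster *et al.*, 1977) by a single Newton step. Lange showed that the two algorithms have the same differential at a non-degenerate maximum, and that local convergence survives when each step is multiplied by a factor $t\in(0,2)$. For problems with much missing data he suggested $t=2$, and he reported that this choice roughly halves the iteration count in a Dirichlet example. The suggested value lies just outside the theory. Moreover, in that very example all but one of the eigenvalues of the doubled map equal $-1$. It is therefore natural to ask whether the doubled algorithm converges at all, and whether it remains locally equivalent to the doubled EM algorithm.

To state the answer we need some notation. Let $Y$ be the observed data, with log-likelihood $L(\theta)$, and let $X$ be the complete data, with log-likelihood $\ell(\theta)=\ln f(X|\theta)$. Put $Q(\theta|\phi)=E\{\ell(\theta)\,|\,Y,\phi\}$. The operator $d^{j0}$ takes $j$ derivatives in the first argument of $Q$, and the superscript $*$ denotes a transpose. With $J(\theta)=-d^{20}Q(\theta|\theta)$, the EM gradient map with multiplier $t$ is

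$$M_t(\theta)=\theta+tJ(\theta)^{-1}dL(\theta). \tag{1}$$

The missing information $R(\theta)=\operatorname{var}\{d\ell(\theta)\,|\,Y,\theta\}$ satisfies

$$J(\theta)=R(\theta)-d^2L(\theta) \tag{2}$$

(Louis, 1982). Let $\theta^\infty$ be a stationary point at which $d^2L$ is negative definite. The eigenvalues $\omega$ of $J^{-1}R$ at $\theta^\infty$ lie in $[0,1)$, and those of $dM_2(\theta^\infty)$ are $2\omega-1$. Thus doubling converges linearly if the space

$$K=\{u:\ R(\theta^\infty)u=0\}$$

of directions without missing information is trivial. Otherwise $dM_2(\theta^\infty)$ acts as $-I$ on $K$, and linearization decides nothing.

Suppose that $K\neq\{0\}$. Under the smoothness assumptions of Section 3, we shall prove that the relevant quantity is the quartic form

$$\kappa(u)=-d^{40}Q(\theta^\infty|\theta^\infty)[u,u,u,u],\qquad u\in K. \tag{3}$$

If $\kappa$ takes a negative value, then $\theta^\infty$ is unstable for $M_2$. If $\kappa$ is positive on $K\setminus\{0\}$, then $\theta^\infty$ attracts all nearby starting points, and from almost all of them

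$$L(\theta^\infty)-L(\theta^n)\sim\frac{3}{8\kappa(e)\,n}. \tag{4}$$

Here $e$ is the limiting direction of approach, a critical point of $\kappa$ on the sphere $\{u\in K: u^*J(\theta^\infty)u=1\}$. For a linear exponential family, $\ell(\theta)=\theta^*T(X)-A(\theta)$ up to a term free of $\theta$. Then $K$ consists of the $u$ for which $u^*T$ is determined by the observed data, and $\kappa(e)$ is the excess kurtosis of $e^*T$ under the fitted complete data distribution.

Over-relaxation of EM goes back to Peters and Walker (1978); see also Redner and Walker (1984). Later authors choose the multiplier adaptively or enforce monotonicity (Salakhutdinov and Roweis, 2003; He and Liu, 2012; Yu, 2012). The danger of an eigenvalue $-1$ is known in multidimensional scaling, where the doubled update of de Leeuw and Heiser (1980) can alternate between two rescalings of a solution, and an extra undoubled step or a rescaling removes the alternation (de Leeuw, 2006).

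The closest non-linear results concern gradient descent at its stability threshold. Chen and Bruna (2023) and Mulayoff and Stich (2026) give criteria for stable oscillation. MacDonald *et al.* (2025) and Gan (2026) prove convergence at the threshold near manifolds of minima, the former with power law rates. These analyses assume that the eigenvalue $-1$ is simple, and their criteria weigh third derivatives against a fourth derivative. In our problem the eigenvalue may have any multiplicity, and the matrix $J(\theta)$ varies with $\theta$. Nevertheless criterion (3) involves neither third derivatives nor the non-zero fractions of missing information. This comes from two exact cancellations, one peculiar to Newton steps and the other peculiar to missing data.

The next section applies the criterion to three examples, and Section 3 proves it. Section 4 shows that the local equivalence with EM fails at $t=2$. Section 5 gives a simple repair, and the closing discussion notes some limitations.

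## 2. EXAMPLES

In each example we assume an interior maximum with negative definite Hessian. We write $|u|^2=u^*J(\theta^\infty)u$.

### 2.1. *Dirichlet Distribution*

Following Lange (1995), represent each of $m$ Dirichlet observations as a vector of $k\geq2$ independent gamma variables divided by their sum. The complete data form a linear exponential family with $A(\theta)=m\sum_i\ln\Gamma(\theta_i)$. Only the $m$ sums are missing. They are independent of the observed proportions and are gamma distributed with shape $\theta_+=\sum_i\theta_i$. If $\psi$ is the digamma function and $\mathbf 1$ is a vector of 1s, then

$$J(\theta)=m\operatorname{diag}\{\psi'(\theta_i)\},\qquad R(\theta)=m\,\psi'(\theta_+)\mathbf 1\mathbf 1^*.$$

Hence $K=\{u:\sum_iu_i=0\}$ has dimension $k-1$, and

$$\kappa(u)=m\sum_{i=1}^k\psi'''(\theta_i^\infty)u_i^4 .$$

This form is positive because $\psi'''(s)=6\sum_{j\geq0}(s+j)^{-4}$. The doubled EM gradient algorithm therefore converges locally, but at the sublinear rate (4) from almost every nearby start. By proposition 5, the doubled EM algorithm fails to converge from almost every nearby start.

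For the duckling data analysed by Lange, $m=23$ and $\theta^\infty=(3.22,20.38,21.69)^*$. The only non-zero fraction of missing information is $\omega\approx0.978$. Every unit vector $e$ satisfies

$$\kappa(e)\leq \frac1m\max_i\frac{\psi'''(\theta_i^\infty)}{\psi'(\theta_i^\infty)^2}\approx\frac{0.706}{23}.$$

Thus the error in formula (4) ultimately exceeds $12/n$, whereas the error of the undoubled algorithm decays geometrically. We return to Lange's favourable experience with doubling in Section 6.

### 2.2. *Mixtures of Normal Distributions*

Let $y_1,\ldots,y_m$, not all equal, be drawn from a mixture of two or more normal densities with unit variances, means $\mu_j$ and weights $\pi_j$. The component labels are missing. A direction $(\dot\pi,\dot\mu)$ belongs to $K$ exactly when

$$\dot\pi_j/\pi_j+\dot\mu_j(y_i-\mu_j)$$

is independent of $j$ for each $i$. Put $\bar\mu=\sum_j\pi_j\mu_j$ and $v_r=\sum_j\pi_j(\mu_j-\bar\mu)^r$, evaluated at the maximum. Then $K$ is spanned by the direction $u$ with $\dot\mu_j=1$ and $\dot\pi_j=\pi_j(\mu_j-\bar\mu)$, and $|u|^2=m(1+v_2)$.

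Since $Q$ is quadratic in the means, only the term $\sum_jN_j\ln\pi_j$ contributes to $\kappa$. Here the expected count $N_j$ equals $m\pi_j$ at the maximum. If all but one of the weights are used as free parameters, then $\kappa(u)=6mv_4>0$. Doubling converges locally, and formula (4) gives the error $m(1+v_2)^2/(16v_4n)$.

If the weights are instead parameterized by their logits, then

$$\kappa(u)=m\,\frac{d^4}{ds^4}\ln\sum_j\pi_j\exp(s\mu_j)\Big|_{s=0}=m(v_4-3v_2^2).$$

Stability now depends on the kurtosis of the fitted mixing distribution. With two components,

$$v_4-3v_2^2=\pi_1\pi_2(1-6\pi_1\pi_2)(\mu_1-\mu_2)^4 .$$

The maximum is therefore unstable whenever $|\pi_1-\tfrac12|<1/\sqrt{12}$, which is roughly the range $0.21<\pi_1<0.79$. The two parameterizations have the same eigenvalues, so no linear analysis can distinguish them.

### 2.3. *Emission Tomography*

In emission tomography (Shepp and Vardi, 1982; Lange and Carson, 1984), the count in tube $i$ is $Y_i=\sum_jX_{ij}$, where the $X_{ij}$ are independent Poisson variables with means $a_{ij}\theta_j$. Given $Y_i$, the $X_{ij}$ are multinomial. Hence $u\in K$ exactly when $u_j/\theta_j^\infty$ is constant over the pixels seen by each tube with a positive count. If these tubes connect all the pixels, then $K$ is spanned by $u=\theta^\infty$.

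Let $Y_+$ be the total count. Direct differentiation gives $|u|^2=Y_+$ and $\kappa(u)=6Y_+$, so formula (4) becomes

$$L(\theta^\infty)-L(\theta^n)\sim\frac{Y_+}{16n}.$$

The geometry of the scanner has disappeared from the answer. With one pixel, a rescaling turns $M_2$ into $x\mapsto3x(1-x)$, the logistic map at its first period doubling (May, 1976).

## 3. LOCAL CONVERGENCE OF DOUBLED ALGORITHM

We assume that the parameter domain $U\subset\mathbb R^k$ is open and convex, and that $\exp L(\theta)=\int f(x|\theta)\,d\mu(x)$, where the integral extends over the complete data compatible with $Y$. On this set $f(x|\theta)$ should be positive and infinitely differentiable in $\theta$. To permit differentiation under the integral sign, consider any product of $f(x|\phi)$ with finitely many factors, each of which is $\ell$ or one of its partial derivatives evaluated at $\theta$ or $\phi$. We require this product to have an integrable bound, locally uniformly in $(\theta,\phi)$. The three examples meet these conditions. As before, $dL(\theta^\infty)=0$ and $d^2L(\theta^\infty)$ is negative definite. In this section and the next, $K\neq\{0\}$.

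Affine changes of parameter commute with all the algorithms considered, so we may take $\theta^\infty=0$ and $J(0)=I$. Put $\Omega=R(0)$ and $S=2\Omega-I$, and let $P$ be the orthogonal projection on $K$. The symmetric matrix $S$ equals $-I$ on $K$. Its norm on $K^\perp$ is

$$\rho=\max\{|2\omega-1|:\ \omega\text{ is a non-zero eigenvalue of }\Omega\}<1,$$

with $\rho=0$ if $\Omega=0$.

We begin with any smooth map $G$ satisfying $G(0)=0$ and $dG(0)=S$. The reduction is the standard one of bifurcation theory (Kuznetsov, 1998), but we give the details because $K$ may have any dimension and $S$ may be singular. For $u\in K$ define

$$q(u)=\tfrac12(I-S)^{-1}d^2G(0)[u,u].$$

Taylor expansion gives

$$G\{u+q(u)\}=-u+q(u)+b(u)+O(|u|^4), \tag{5}$$

where $b$ is a homogeneous cubic polynomial map. Put $c=Pb$, and introduce local co-ordinates $(u,w)\in K\times K^\perp$ by $\theta=u+q(u)+w$. Since $q$ is even, $G$ sends $(u,w)$ to a point $(u',w')$ with

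$$\begin{aligned}u'&=-u+c(u)+O(|u|^4+|u||w|+|w|^2),\\ w'&=Sw+O(|u|^3+|u||w|+|w|^2).\end{aligned} \tag{6}$$

For a sequence $\theta^{n+1}=G(\theta^n)$, let $(u_n,w_n)$ be the co-ordinates of $\theta^n$ and let $r_n=|u_n|$. We call the sequence *exceptional* if it converges to 0 geometrically. The first proposition justifies this name.

*Proposition 1.* There are a neighbourhood $N$ of 0 and a set $W$ of Lebesgue measure 0 such that a sequence confined to $N$ is exceptional if and only if it starts in $W$. If a sequence converges to 0 and is not exceptional, then for large $n$ we have $r_n>0$ and

$$w_n=O(r_n^3),\qquad u_{n+1}=-u_n+c(u_n)+O(r_n^4),\qquad L(0)-L(\theta^n)=\tfrac12r_n^2+O(r_n^3). \tag{7}$$

*Proof.* Choose $\eta>0$ so that $\sigma=\rho+\eta<(1-\eta)^3$. In the norm $\max(|u|,|w|)$, let $N$ be a ball about 0 on which the non-linear part of map (6) has Lipschitz constant at most $\eta$. If the difference between two points of $N$ satisfies $|\Delta w|<|\Delta u|$, then the difference between their images satisfies

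$$|\Delta u'|\geq(1-\eta)|\Delta u|,\qquad|\Delta w'|\leq\sigma|\Delta u|<|\Delta u'|. \tag{8}$$

Let $W$ be the Borel set of starting points whose sequences remain in $N$ and satisfy $|u_n|\leq|w_n|$ for all $n$. Such sequences have $|w_{n+1}|\leq\sigma|w_n|$ and are therefore $O(\sigma^n)$. Two distinct points of $W$ cannot share the same $w$, because inequalities (8) would keep their iterates apart by a multiple of $(1-\eta)^n$. By Fubini's theorem, $W$ has measure 0.

A sequence confined to $N$ that starts outside $W$ has $|w_n|<|u_n|$ for some $n$. Comparing it with the fixed point in inequalities (8) gives $r_{n+1}\geq(1-\eta)r_n>0$ from then on. Also $|w_{n+1}|\leq\sigma|w_n|+Cr_n^3$ for some constant $C$. Hence

$$\frac{|w_{n+1}|}{r_{n+1}^3}\leq\frac{1}{(1-\eta)^3}\left(\sigma\frac{|w_n|}{r_n^3}+C\right),$$

and these ratios are bounded. Equations (6) and $d^2L(0)=\Omega-I$ now give expansions (7). If the sequence converges to 0, then $r_{n+1}/r_n\to1$, so it is not exceptional. Finally, any sequence converging to 0 is eventually confined to $N$. □

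The main task is to identify $c$. Subscripts will denote directional derivatives at 0, so that $\ell_{uv}=u^*d^2\ell(0)v$. Moments are conditional on $Y$ and are taken at the parameter value 0. The symbol $\nabla\kappa$ denotes the gradient of $\kappa$ within $K$.

*Proposition 2.* For $G=M_2$ we have $c(u)=\tfrac16\nabla\kappa(u)$.

*Proof.* If $u\in K$, then $\ell_u$ has mean $L_u=0$ and variance $u^*\Omega u=0$. Thus

$$\ell_u=0\quad\text{almost surely}. \tag{9}$$

This has two consequences. First, for $u,v\in K$, the number $v^*R(\theta)u$ is the conditional covariance of two factors that both vanish at $\theta=0$. When we differentiate at 0, only terms in which both factors are differentiated survive. Therefore

$$v^*R(\theta)u=\operatorname{cov}(\ell_{u\theta},\ell_{v\theta})+O(|u||v||\theta|^3). \tag{10}$$

Second, expanding $L(su)-L(0)=\ln E\exp\{\ell(su)-\ell(0)\}$ in powers of $s$ gives

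$$L_{uuu}=E(\ell_{uuu}),\qquad L_{uuuu}=-\kappa(u)+3\operatorname{var}(\ell_{uu}). \tag{11}$$

Differentiation of the last identity in a direction $v\in K$ yields

$$L_{uuuv}=-\tfrac14v^*\nabla\kappa(u)+3\operatorname{cov}(\ell_{uu},\ell_{uv}). \tag{12}$$

Now take three successive iterates $x$, $y=M_2(x)$ and $z=M_2(y)$, and put $h=y-x$. From $J(x)h=2\,dL(x)$ and $J(y)(z-y)=2\,dL(y)$ we obtain

$$J(y)(z-x)=\{J(x)+J(y)\}h+2\{dL(y)-dL(x)\}. \tag{13}$$

Substitute equation (2) on the right, and apply the error formula of the trapezoidal rule,

$$\varphi'(0)+\varphi'(1)-2\{\varphi(1)-\varphi(0)\}=\int_0^1s(1-s)\varphi'''(s)\,ds, \tag{14}$$

to $\varphi(s)=v^*dL(x+sh)$. The result is the exact identity

$$v^*J(y)(z-x)=v^*\{R(x)+R(y)\}h-\int_0^1s(1-s)\,d^4L(x+sh)[h,h,h,v]\,ds. \tag{15}$$

Fix $v\in K$ and let $x=u+q(u)$. By expansion (5), $h=-2u+O(|u|^3)$. A second use of that expansion gives $z-x=(S-I)b(u)+O(|u|^4)$. The left side of identity (15) is thus $-2v^*c(u)+O(|u|^4)$.

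Because $v^*\Omega=0$, both $v^*R(x)$ and $v^*R(y)$ are $O(|u|)$. In the first term on the right we may therefore replace $h$ by $-2u$ with error $O(|u|^4)$. By expansion (10), this term is

$$-4\operatorname{cov}(\ell_{uu},\ell_{uv})+O(|u|^4).$$

By equation (12), the second term, including its sign, is

$$\tfrac43L_{uuuv}+O(|u|^4)=-\tfrac13v^*\nabla\kappa(u)+4\operatorname{cov}(\ell_{uu},\ell_{uv})+O(|u|^4).$$

The covariances cancel. Equating cubic terms completes the proof. □

The absence of third derivatives from identity (15) has a known antecedent. For a cubic objective, a doubled Newton step is the infinite step limit of Kahan's time-symmetric discretization of a quadratic vector field (Celledoni *et al.*, 2013), and two such steps return to their starting point. The cancellation of the covariances relies on the missing data structure through equation (9).

Apart from a change of sign at each step, $M_2$ therefore acts on $K$ like gradient descent on $\kappa/6$. We next draw the consequences for stability, including multipliers slightly below 2.

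*Proposition 3.* Under the above assumptions the following statements hold.

(a) Suppose that $\kappa>0$ on $K\setminus\{0\}$. Then there are a $t_0<2$ and arbitrarily small neighbourhoods of 0, independent of $t$, that $M_t$ maps into themselves for all $t\in[t_0,2]$. Every sequence starting in one of them converges to 0.

(b) Suppose that $\kappa$ takes a negative value. Then there is a fixed neighbourhood of 0 from which sequences of $M_2$ escape after starting arbitrarily near 0. As $t\uparrow2$, some sequence of $M_t$ escapes from the same neighbourhood after starting at distance $O\{(2-t)^{1/2}\}$ from 0.

(c) Suppose that $\kappa<0$ on $K\setminus\{0\}$. Then every sequence of $M_2$ converging to 0 is exceptional.

*Proof.* Put $\varepsilon=2-t\geq0$ and $r=|u|$, and retain the co-ordinates constructed for $M_2$. The linear part of $M_t$ is $S+\varepsilon(I-\Omega)$. Its non-linear part differs from that of $M_2$ by $O\{\varepsilon(r^2+|w|^2)\}$. For small $\varepsilon$, $r$ and $|w|$, there are consequently constants $\sigma<1$ and $C$ such that

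$$\begin{aligned}u'&=-(1-\varepsilon)u+\tfrac16\nabla\kappa(u)+O(r^4+\varepsilon r^2+r|w|+|w|^2),\\ |w'|&\leq\sigma|w|+C(r^3+\varepsilon r^2).\end{aligned} \tag{16}$$

For part (a), choose $\delta>0$ with $\kappa(u)\geq\delta r^4$, and take $\varepsilon\leq\frac14$. Square relations (16), use $u^*\nabla\kappa(u)=4\kappa(u)$, and bound the cross-term of order $r^2|w|$ by $\delta r^4/4$ plus a multiple of $|w|^2$. Near 0 this gives

$$|u'|^2\leq(1-\tfrac12\varepsilon)r^2-\tfrac12\delta r^4+C_1|w|^2,\qquad|w'|^2\leq\sigma|w|^2+C_2(r^6+\varepsilon r^4).$$

Let $V=r^2+B|w|^2$ with $B=(C_1+1)/(1-\sigma)$. On a smaller neighbourhood, independent of $\varepsilon$,

$$V(u',w')\leq V(u,w)-\tfrac14\delta r^4-|w|^2.$$

Small sublevel sets of $V$ are therefore invariant, and summing the decrements proves convergence.

For the other parts, let $e=u/r$, $r'=|u'|$ and $e'=-u'/r'$. Let $g(e)=\nabla\kappa(e)-4\kappa(e)e$ be the gradient of $\kappa$ on the unit sphere of $K$. Whenever $\varepsilon=O(r^2)$ and $w=O(r^3)$, relations (16) imply

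$$\begin{aligned}r'&=(1-\varepsilon)r-\tfrac23\kappa(e)r^3+O(r^4),\\ e'&=e-\tfrac16r^2g(e)+O(r^3),\\ \kappa(e')&=\kappa(e)-\tfrac16r^2|g(e)|^2+O(r^3).\end{aligned} \tag{17}$$

Since $\kappa$ is even and $g$ is odd, these recursions apply to $r_n$ and $e_n=(-1)^nu_n/r_n$. In part (c), a non-exceptional sequence converging to 0 would have $r_n$ eventually increasing, by proposition 1 and the first recursion. This is impossible.

For part (b), choose a unit vector $e_0$ with $\kappa(e_0)=-2\delta<0$. Start from $u_0=r_0e_0$ and $w_0=0$, where $r_0>0$ and $r_0^2\geq6\varepsilon/\delta$. We claim that, until $r_n$ first exceeds a small fixed $\bar r$,

$$r_n\geq r_0,\qquad|w_n|\leq D_1r_n^3,\qquad\kappa(e_n)\leq-2\delta+D_2r_n.$$

Take $D_1=C(1+\delta)/(1-\sigma)$. Let $C_3$ bound the remainder constants in recursions (17) when $|w|\leq D_1r^3$ and $\varepsilon\leq\delta r^2/6$. Take $D_2=3C_3/\delta$, and require $\bar r\leq\min\{1,\delta/D_2,\delta/(6C_3)\}$.

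If the claim holds at $n$ and $r_n\leq\bar r$, then $\kappa(e_n)\leq-\delta$ and $\varepsilon\leq\delta r_n^2/6$. It follows that

$$r_{n+1}\geq r_n+\tfrac13\delta r_n^3,\qquad|w_{n+1}|\leq D_1r_n^3,\qquad\kappa(e_{n+1})-\kappa(e_n)\leq C_3r_n^3\leq D_2(r_{n+1}-r_n).$$

This advances the induction, and the first inequality forces $r_n$ past $\bar r$. □

In the stable case we can describe the approach to the maximum precisely. We use the gradient inequality of Łojasiewicz (1963) in the following form. If $\kappa$ is real analytic on a sphere, with gradient $g$, and $\kappa_\infty$ is one of its values, then there are $C$ and $\alpha\in[\frac12,1)$ such that

$$|\kappa(e)-\kappa_\infty|^\alpha\leq C|g(e)|$$

whenever $\kappa(e)$ is sufficiently close to $\kappa_\infty$. Our use of it follows Absil *et al.* (2005), with an allowance for the remainder terms.

*Proposition 4.* Suppose that $\kappa>0$ on $K\setminus\{0\}$. For almost every starting point near 0, the sequence $\theta^{n+1}=M_2(\theta^n)$ satisfies

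$$(-1)^nn^{1/2}\theta^n\to\left\{\frac{3}{4\kappa(e)}\right\}^{1/2}e,\qquad n\{L(0)-L(\theta^n)\}\to\frac{3}{8\kappa(e)},$$

where $e$ is a critical point of $\kappa$ on the unit sphere of $K$ that may depend on the starting point.

*Proof.* By propositions 1 and 3, almost every nearby start produces a non-exceptional sequence converging to 0. Recursions (17) then apply with $\varepsilon=0$, and the first gives

$$r_{n+1}^{-2}=r_n^{-2}+\tfrac43\kappa(e_n)+O(r_n). \tag{18}$$

Hence $nr_n^2$ is eventually bounded above and below by positive constants.

Put $g_n=|g(e_n)|$. By the third recursion, there are positive constants $D$ and $\gamma$ such that, for large $n$, the bounded sequence $\kappa(e_n)+Dn^{-1/2}$ decreases at step $n$ by at least $\gamma n^{-1}(g_n+n^{-1/4})^2$. Let $\kappa_\infty$ be its limit, and put

$$a_n=\kappa(e_n)+Dn^{-1/2}-\kappa_\infty>0.$$

The gradient inequality gives $a_n^\alpha=O(g_n+n^{-1/4})$. By concavity, for some $\gamma'>0$,

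$$a_n^{1-\alpha}-a_{n+1}^{1-\alpha}\geq(1-\alpha)a_n^{-\alpha}(a_n-a_{n+1})\geq\gamma'g_n/n.$$

Thus $\sum g_n/n$ converges. The second recursion shows that $\sum|e_{n+1}-e_n|$ converges too, so $e_n$ has a limit $e$. Since $\sum1/n$ diverges, $g(e)=0$. Averaging equation (18) yields $nr_n^2\to3/\{4\kappa(e)\}$. Both assertions now follow from expansions (7) and $\theta^n=u_n+O(r_n^2)$. □

Equation (18) does not depend on the sign of $\kappa$. Whatever that sign, every non-exceptional sequence of $M_2$ converging to 0 has a log-likelihood error of order at least $1/n$.

The eventual monotonicity that Lange (1995) proved for $t<2$ can also fail. Along a sequence covered by proposition 4, put $h=\theta^{n+1}-\theta^n=-2u_n+O(r_n^3)$. Taylor expansion and equations (1), (2), (10) and (11) give

$$\begin{aligned}L(\theta^{n+1})-L(\theta^n)&=\tfrac12h^*R(\theta^n)h+\tfrac16L_{hhh}+O(r_n^4)\\&=-\tfrac43d^{30}Q(0|0)[u_n,u_n,u_n]+O(r_n^4).\end{aligned} \tag{19}$$

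If $d^{30}Q(0|0)[e,e,e]\neq0$, then the likelihood eventually decreases at every second iteration.

## 4. COMPARISON WITH DOUBLED EM ALGORITHM

Let $F(\phi)$ be the EM map, by which we mean the maximizer of $Q(\cdot|\phi)$ near 0. The implicit function theorem shows that $F$ is smooth, with $F(0)=0$ and $dF(0)=\Omega$. The doubled EM map $F_2(\theta)=2F(\theta)-\theta$ therefore has the same differential as $M_2$, and proposition 1 applies to it. We might expect an exact M-step to do at least as well as a Newton step. When $\kappa$ is positive on $K\setminus\{0\}$, the next proposition shows that it does strictly worse.

*Proposition 5.* Every non-exceptional sequence of $F_2$ that converges to 0 satisfies

$$\liminf_{n\to\infty}n^{1/2}\{L(0)-L(\theta^n)\}>0.$$

If the complete data form a linear exponential family with natural parameter $\theta$, then from almost every start near 0 the sequence approaches a cycle $\{p,-p\}$ with $p\in K\setminus\{0\}$.

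*Proof.* All the conditional distributions have the same null sets, so equation (9) implies that $P\,d^{10}Q(0|\phi)=0$ for every $\phi$. Also $d^{10}Q\{F(\phi)|\phi\}=0$. Subtracting and integrating along the segment from 0 to $F(\phi)$ gives

$$PF(\phi)=H(\phi)F(\phi),\qquad H(\phi)=P\left[I+\int_0^1d^{20}Q\{sF(\phi)|\phi\}\,ds\right].$$

Both $F$ and $H$ vanish at 0. Their derivatives at 0 in a direction $u\in K$ also vanish, because $\Omega u=0$ and $\operatorname{cov}\{d^2\ell(0),\ell_u\}=0$.

Let $Z$ be either function, and use the co-ordinates of proposition 1 for $G=F_2$. Since $\theta^n=u_n+q(u_n)+O(r_n^3)$, we have $Z(\theta^n)=Z_2(u_n)+O(r_n^3)$ with $Z_2$ homogeneous quadratic. Because $u_{n+1}=-u_n+O(r_n^3)$, it follows that

$$Z(\theta^n)=O(r_n^2),\qquad Z(\theta^{n+1})-Z(\theta^n)=O(r_n^3).$$

The projections $p_n=P\theta^n$ satisfy $p_{n+1}+p_n=2H(\theta^n)F(\theta^n)$. Subtracting consecutive equations gives $p_{n+2}-p_n=O(r_n^5)$. As $|p_n|\sim r_n$, the differences $|p_{n+2}|^{-4}-|p_n|^{-4}$ are bounded. Thus $r_n^{-4}=O(n)$, and expansions (7) prove the first assertion.

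In a linear exponential family, adding a vector of $K$ to $\theta$ does not change the conditional distribution of $X$ given $Y$. With $s_n=\theta^n-p_n$, we therefore have $F(\theta^n)=F(s_n)$ and

$$s_{n+1}=Ss_n+O(|s_n|^2),\qquad p_{n+1}=-p_n+O(|s_n|^2).$$

From a start close enough to 0, the sequence stays in $N$, $s_n$ tends to 0 geometrically, and $(-1)^np_n$ tends geometrically to a limit $p$. If $p=0$, then the sequence is exceptional. By proposition 1 this happens only for a set of starts of measure 0. □

In the Dirichlet example the contrast is not merely local.

*Proposition 6.* Suppose that the complete data form a linear exponential family with natural parameter $\theta$. Suppose also that $d^2A(\theta)$ is positive definite and $d^4A(\theta)[h,h,h,h]>0$ for all $\theta\in U$ and $h\neq0$. Then $M_2$ has no cycle of period 2 anywhere in $U$.

*Proof.* Here $J=d^2A$, and $B=L+A$ is convex because $d^2B=R$. Suppose that $z=x$ and $h\neq0$ in equation (13). Multiply that equation by $h^*$ and apply formula (14) to $\varphi(s)=h^*dA(x+sh)$. Then

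$$0=\int_0^1s(1-s)\,d^4A(x+sh)[h,h,h,h]\,ds+2h^*\{dB(y)-dB(x)\}.$$

The first term is positive and the second is non-negative, a contradiction. □

## 5. RESTORING LINEAR CONVERGENCE

An ordinary step annihilates the oscillating component to first order. This is the remedy noted by de Leeuw (2006) in multidimensional scaling. Frequent ordinary steps sacrifice part of the gain from doubling, but very few turn out to be needed. We retain the smoothness and non-degeneracy assumptions of Section 3 and impose no condition on $\kappa$.

*Proposition 7.* In either the EM or the EM gradient algorithm, take an ordinary step from $\theta^n$ when $n$ is 0 or one of $1,2,4,8,\ldots$, and take a doubled step otherwise. For every $\sigma\in(\rho,1)$ there are a constant $B$ and a neighbourhood of 0 such that all sequences starting there satisfy

$$|\theta^n|\leq B\sigma^n|\theta^0|.$$

*Proof.* Choose $\tau$ with $\max(\rho,\sigma^2)<\tau<\sigma$, and write $p=P\theta$ and $s=\theta-p$. Near 0 there is a constant $C$ such that a doubled step satisfies

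$$|p'|\leq|p|+C|\theta|^2,\qquad|s'|\leq\tau|s|+C|\theta|^2,$$

whereas an ordinary step satisfies

$$|p'|\leq C|\theta|^2,\qquad|s'|\leq|s|+C|\theta|^2.$$

Let $a=|\theta^0|$, and suppose that the asserted bound holds before time $n$. Among the first $n$ steps, $j\leq2+\log_2n$ are ordinary. The last of these starts at an index $m$ with $2m\geq n-1$. Hence

$$|p_n|\leq CB^2a^2\sum_{i\geq m}\sigma^{2i}\leq\frac{CB^2a^2\sigma^{n-1}}{1-\sigma^2},$$

$$|s_n|\leq\tau^{n-j}a+CB^2a^2\sum_{i<n}\tau^{n-1-i-j}\sigma^{2i}\leq\tau^{n-1-j}(a+nCB^2a^2).$$

Since $\tau^{-j}$ grows only polynomially in $n$, we obtain $|\theta^n|\leq D(a+B^2a^2)\sigma^n$ with $D\geq1$ independent of $n$, $a$ and $B$. Take $B=2D$. The induction closes if $a\leq B^{-2}$ and the ball of radius $Ba$ lies where the one-step bounds hold. □

In the Dirichlet example with $\omega\geq\frac12$, we have $\rho=2\omega-1$. This is smaller than $\omega^2$, the rate of two ordinary steps. It is also smaller than $\omega/(2-\omega)$, the rate of the optimal constant multiplier of Lange (1995), and the schedule requires no knowledge of $\omega$.

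The count $\log_2n$ cannot be reduced to leading order in general. Consider one fully observed Poisson count equal to 1, with mean $1-x$. The ordinary and doubled EM gradient maps are $x^2$ and $-x+2x^2$. While $0<|x|\leq\frac14$, an ordinary step squares $1/|x|$, and a doubled step increases it by at most 4. After $n$ steps, $j$ of them ordinary, we therefore have

$$1/|x_n|\leq(1/|x_0|+4n)^{2^j}.$$

Geometric convergence within this neighbourhood thus requires $j\geq\log_2n-\log_2\ln n-O(1)$.

## 6. DISCUSSION

Our results do not contradict the gains from doubling reported by Lange (1995). In his robust regression example, $K$ is trivial as soon as the covariate-response vectors with non-zero residuals span their space. Doubling then converges linearly. In his Dirichlet example, calculation from the published estimates shows that a doubled step from $(1,1,1)^*$ has first co-ordinate about $-0.58$, so a run from that point needs some safeguard. Halving a doubled step produces an ordinary step, which damps the oscillation, and a small residual oscillation can escape a stopping rule. This seems a plausible explanation of his findings, although we have not rerun the experiment.

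The criterion is often easy to check. In a linear exponential family with infinitely divisible $T$, the fourth cumulant of $u^*T$ is the fourth moment of its Lévy measure, and so it is positive unless $u^*T$ is normal. Binary and bimodal statistics can have the opposite sign. A smooth log-prior may be absorbed into $\ell$ and $L$ without changing the proofs, and its fourth derivative then enters $\kappa$.

The criterion does not extend to arbitrary minorization algorithms. For instance, $L(\theta)=-\theta^2/2+\theta^4/24$ is minorized by $L(\theta)-(\theta-\phi)^4/12$, whose fourth derivative is negative. Yet the corresponding doubled gradient map is $-\theta-\frac23\theta^3+O(\theta^5)$, which repels from 0. The cancellation in proposition 2 depends on $Q$ being a conditional expectation of a log-likelihood.

Some cases remain open. If $\kappa$ is non-negative but vanishes in some direction of $K$, our expansion does not decide stability, although the lower bound of order $1/n$ and proposition 7 still apply. Boundary maxima and maxima with singular Hessians lie outside our assumptions. Apart from proposition 6, the results are local, and far from the maximum the doubled algorithm still needs safeguards for feasibility and ascent.

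## REFERENCES

Absil, P.-A., Mahony, R. and Andrews, B. (2005) Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimizn*, **16**, 531–547.

Celledoni, E., McLachlan, R. I., Owren, B. and Quispel, G. R. W. (2013) Geometric properties of Kahan's method. *J. Phys.* A, **46**, 025201.

Chen, L. and Bruna, J. (2023) Beyond the edge of stability via two-step gradient updates. In *Proc. 40th Int. Conf. Machine Learning*.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B, **39**, 1–38.

Gan, E. (2026) A bifurcation theory framework for gradient descent on the edge of stability. *Preprint arXiv:2606.15551*.

He, Y. and Liu, C. (2012) The dynamic 'expectation–conditional maximization either' algorithm. *J. R. Statist. Soc.* B, **74**, 313–336.

Kuznetsov, Y. A. (1998) *Elements of Applied Bifurcation Theory*, 2nd edn. New York: Springer.

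Lange, K. (1995) A gradient algorithm locally equivalent to the EM algorithm. *J. R. Statist. Soc.* B, **57**, 425–437.

Lange, K. and Carson, R. (1984) EM reconstruction algorithms for emission and transmission tomography. *J. Comput. Assist. Tomogr.*, **8**, 306–316.

de Leeuw, J. (2006) Accelerated least squares multidimensional scaling. *Preprint*. Department of Statistics, University of California, Los Angeles.

de Leeuw, J. and Heiser, W. J. (1980) Multidimensional scaling with restrictions on the configuration. In *Multivariate Analysis V* (ed. P. R. Krishnaiah), pp. 501–522. Amsterdam: North-Holland.

Łojasiewicz, S. (1963) Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. Paris: Centre National de la Recherche Scientifique.

Louis, T. A. (1982) Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc.* B, **44**, 226–233.

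MacDonald, L. E., Min, H., Palma, L., Tarmoun, S., Xu, Z. and Vidal, R. (2025) Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *Preprint arXiv:2510.17506*.

May, R. M. (1976) Simple mathematical models with very complicated dynamics. *Nature*, **261**, 459–467.

Mulayoff, R. and Stich, S. U. (2026) On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. *Preprint arXiv:2602.14789*.

Peters, B. C. and Walker, H. F. (1978) An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions. *SIAM J. Appl. Math.*, **35**, 362–378.

Redner, R. A. and Walker, H. F. (1984) Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.*, **26**, 195–239.

Salakhutdinov, R. and Roweis, S. (2003) Adaptive overrelaxed bound optimization methods. In *Proc. 20th Int. Conf. Machine Learning*, pp. 664–671.

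Shepp, L. A. and Vardi, Y. (1982) Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imgng*, **1**, 113–122.

Yu, Y. (2012) Monotonically overrelaxed EM algorithms. *J. Comput. Graph. Statist.*, **21**, 518–537.
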